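# Group Projected Subspace Pursuit under Gaussian Noise: Matching Bounds for Support Recovery with Short and Long Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu and Liu showed that Group Projected Subspace Pursuit (GPSP) tolerates noise if the sampling matrix has a small Block Restricted Isometry Constant (BRIC) and the signal is large enough. We ask how large it must be, in the worst case over matrices and signals, under Gaussian noise of variance $\sigma^2$. There are $G$ blocks of size $M$, exactly $k$ of them active, and the BRIC of order $2k$ is at most $\delta$, where $\delta$ is below an absolute constant. The signal is measured by the smallest response of an active block.

For short blocks, $M\le c_\delta\log(G/k)$ with $k\ge C_\delta$, we prove that the threshold for support recovery is $(1+O(\delta))\,\sigma\delta\sqrt{2k\log(G/k)}$. For long blocks, $M\ge C_\delta\log^3G$ with $2\le k\le G/3$, it is $(1+O(\delta))\,\sigma\delta\sqrt M$. Lengthening the blocks therefore removes the dependence on the sparsity and can lower the threshold. The lower bounds come from explicit matrices with orthonormal blocks. The upper bound for long blocks rests on a new inequality for Gaussian noise after selection of the $k$ highest-scoring blocks. Intermediate block sizes remain open.

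**Keywords:** subspace pursuit, block sparsity, support recovery, selection bias

## 1 Introduction

Many feature selection problems ask which few groups of columns explain an observation. The standard model is
$$
y=Ac^*+\mathbf e,\qquad A=[F_1,\dots,F_G],\qquad F_g\in\mathbb R^{N\times M},\qquad \mathbf e\sim\mathcal N(0,\sigma^2I_N),\tag{1.1}
$$
where $k$ blocks of $c^*$ are non-zero. In applications such as PDE identification, the set of active blocks is itself the answer. A small estimation error is then not enough, since one weak but genuine term may have been replaced by a false one.

Subspace pursuit (SP) [DM09] and block subspace pursuit (BSP) [KSHT13] repeatedly add $k$ candidates to the current support, solve a least squares problem, and discard $k$ candidates. GPSP [HKL+23] adds blocks by projection and discards them by the size of their fitted response. He, Liu and Liu [HLL24] analyzed GPSP when the BRIC $\delta_{M,2k}$ is small. Their error bound is of order $\|\mathbf e\|/\delta_{M,2k}$, so in model (1.1) it certifies the support once every active block has norm of order $\sigma\sqrt N/\delta_{M,2k}$.

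Better sufficient conditions are known for related algorithms. For SP, Song, Xia and Liu [SXL13] improved the isometry condition and the noise constant. The near-oracle bound of Giryes and Elad [GE12] implies support recovery by SP at magnitude $C\sigma\sqrt{k\log G}$. Under coherence conditions, Ben-Haim and Eldar [BE11] obtained $C\sigma\sqrt{M\log(GM)}$ for block orthogonal matching pursuit. The closest analogue of our results is due to Amiraz, Krauthgamer and Nadler [AKN19], who gave nearly matching bounds for orthogonal matching pursuit under coherence conditions.

The statistical benchmark is
$$
\sigma\big((M\log G)^{1/4}+\sqrt{\log G}\big).\tag{1.2}
$$
This is the optimal order for orthogonal blocks [BMNT21], and Wahl [Wah14] attained it for correlated groups by exhaustive search. We know of no earlier result that decides whether SP, BSP or GPSP attains (1.2) under a small isometry constant.

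We show that they do not, and we locate the threshold of GPSP. For BRIC at most a small $\delta$, our contributions are the following.

- **Short blocks.** If $k$ and $\log(G/k)/M$ are large in terms of $\delta$, the threshold is $\sigma\delta\sqrt{2k\log(G/k)}$ up to a factor $1+O(\delta)$. This covers classical SP with unit columns, so the factor $\sqrt k$ inherited from [GE12] cannot be removed.
- **Long blocks.** If $M/\log^3G$ is large in terms of $\delta$ and $2\le k\le G/3$, the threshold is $\sigma\delta\sqrt M$ up to a factor $1+O(\delta)$.
- **Comparison of criteria.** In the same long-block regime, and without column normalization, replacing either criterion of GPSP by its BSP counterpart raises the threshold to at least $\sigma\sqrt{2\delta M}$.

Section 2 fixes notation. Section 3 states the main results and outlines their proofs. Section 4 compares GPSP with other algorithms, and Section 5 concludes. The remaining proofs are in the Appendix.

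## 2 Preliminary

### 2.1 Notations and definitions

We rescale so that $\sigma=1$ and assume $2\le k\le G/3$ throughout. Put $L=\log G$ and $\ell=\log(G/k)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

A set used as a subscript selects the corresponding blocks. The orthogonal projection onto the range of $A_T$ is $P_T$, and $P_T^\perp=I-P_T$. The squared residual is $R(T)=\|P_T^\perp y\|^2$.

**Definition 2.1.** The BRIC $\delta_{M,s}$ of $A$ is the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $x$ with at most $s$ non-zero blocks.

**Definition 2.2.** A pair $(A,c^*)$, with any number of rows $N$, is a *$(\delta,\lambda)$-instance* if $\delta_{M,2k}\le\delta$, the block support $T^*$ of $c^*$ has exactly $k$ elements, and $\|F_gc_g^*\|\ge\lambda$ for all $g\in T^*$.

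We use the orthonormal blocks $U_g=F_g(F_g^\top F_g)^{-1/2}$ and the coefficients $b_g=(F_g^\top F_g)^{1/2}c_g^*$. Then $U_gb_g=F_gc_g^*$ and $\|b_g\|=\|F_gc^*_g\|$.

### 2.2 Review of block isometry and Gaussian estimates

The following lemma is standard. Its first part is Wielandt's inequality.

**Lemma 1.** Let $\delta_{M,2k}\le\delta\le1/2$.

1. If $I,J$ are disjoint and $|I|+|J|\le2k$, then $\|P_IP_J\|\le\delta$.
2. If $|J|\le20k$, then $\|U_J^\top U_J-I\|\le C\delta$.

*Proof.* Take unit vectors $u,v$ supported on $I,J$. The Gram matrix of $Au,Av$ has eigenvalues in $[1-\delta,1+\delta]$. The squared sine of their angle is therefore at least $4\det/\operatorname{tr}^2\ge1-\delta^2$.

For the second part, split $J$ into 20 sets of size at most $k$. This gives $\|A_J^\top A_J-I\|\le20\delta$. Finally, $(F_g^\top F_g)^{-1/2}=I+O(\delta)$. ∎

We use three standard estimates for a standard Gaussian vector $\mathbf e$ [BLM13]. Each holds with probability at least $1-2\exp(-t)$:
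$$
|\langle v,\mathbf e\rangle|\le\|v\|\sqrt{2t},\qquad
|\mathbf e^\top W\mathbf e-\operatorname{tr}W|\le C(\|W\|_F\sqrt t+\|W\|t),\qquad
|f(\mathbf e)-\operatorname{med}f|\le\|f\|_{\rm Lip}\sqrt{2t}.\tag{2.1}
$$
The first two are Chernoff bounds. We also use Anderson's inequality [And55]: for a symmetric convex set $\mathcal K$ and a centered Gaussian measure, the measure of $\mathcal K+sv$ is non-increasing in $s\ge0$.

## 3 GPSP and Main Results

**Algorithm 1 (GPSP [HKL+23, HLL24]).** Start from the set $T^0$ of the $k$ indices with largest $\|P_gy\|$. Given the current set $T$, repeat:

1. *Expanding.* Let $\Delta$ hold the $k$ indices with largest $\|P_gP_T^\perp y\|$, and put $\widetilde T=T\cup\Delta$.
2. *Shrinking.* Compute $x=A_{\widetilde T}^\dagger y$. Let $T'$ hold the $k$ indices in $\widetilde T$ with largest $\|F_gx_g\|$.
3. If $R(T')\ge R(T)$, return $T$. Otherwise replace $T$ by $T'$.

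We place no cap on the number of iterations. The algorithm terminates because $R$ strictly decreases. Replacing every $F_g$ by $U_g$ leaves its choices unchanged.

There are absolute constants $K,\delta_0>0$ with $K\delta_0\le1/2$, and for every $\delta\in(0,\delta_0]$ a number $B_\delta\ge1$, for which the results below hold. In the proofs we first take $K$ large, then $\delta_0$ small, and then $B_\delta$ large. The constants $C,c$ do not depend on these choices.

### 3.1 The threshold for short blocks

**Theorem 1.** Let $0<\delta\le\delta_0$, $k\ge B_\delta$ and $\log(G/k)\ge B_\delta M$. Put
$$\lambda_*=\delta\sqrt{2k\log(G/k)}.$$

(i) On every $(\delta,(1+K\delta)\lambda_*)$-instance, GPSP returns $T^*$ with probability at least $1-1/G$.

(ii) There is a $(\delta,(1-K\delta)\lambda_*)$-instance with orthonormal blocks on which GPSP returns a wrong support with probability at least $0.9$.

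For $M=1$ and unit columns, GPSP is SP. Theorem 1 thus also determines the threshold of SP for such matrices.

### 3.2 The threshold for long blocks

**Theorem 2.** Let $0<\delta\le\delta_0$, $2\le k\le G/3$ and $M\ge B_\delta\log^3G$. Put
$$\lambda_*=\delta\sqrt M.$$

(i) On every $(\delta,(1+K\delta)\lambda_*)$-instance, GPSP returns $T^*$ with probability at least $1-1/G$.

(ii) There is a $(\delta,\lambda_*)$-instance with orthonormal blocks on which GPSP returns a wrong support with probability at least $0.9$.

The noise in one block has norm about $\sqrt M$. Part (i) therefore recovers blocks that are much weaker than the noise they contain, however large $k$ is.

The two theorems show that the threshold can decrease with $M$. Fix $\delta$, take $G=k^2$, and let $k$ grow. The threshold has order $\sqrt{k\log k}$ at $M=1$, but only order $\log^{3/2}k$ at $M=\lceil B_\delta\log^3G\rceil$.

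### 3.3 Outline of the proofs of failure

Let $N=GM$, and let $E_1,\dots,E_G$ be the blocks of the identity matrix. Take $T^*=\{1,\dots,k\}$ and a unit vector $u\in\mathbb R^M$. In both examples the weak true block $p=k$ loses its place to the false block $q=k+1$.

**Example 1 (short blocks).** Put $\lambda=(1-K\delta)\delta\sqrt{2k\ell}$ and $\epsilon=(1-2\delta)\delta/(2\sqrt k)$. Define
$$
F_g=E_g\ \ (g\le k),\qquad F_q=\frac{E_q+\epsilon E_1}{\sqrt{1+\epsilon^2}},\qquad F_j=\frac{E_j+\epsilon(E_p+E_q)}{\sqrt{1+2\epsilon^2}}\ \ (j>q).
$$
Let $c_p^*=\lambda u$, and $c_g^*=(4\lambda/\epsilon)u$ for $g<k$.

The initialization takes $q$ instead of $p$. The expanding stage finds $p$, but it also admits $k-1$ blocks whose noise points toward the missing signal. The least squares step then moves more than half of the coefficient of $p$ away from $p$ and creates a larger coefficient on $q$.

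**Example 2 (long blocks).** Let $F_q=\sqrt{1-\delta^2}\,E_q+\delta E_1$, and $F_g=E_g$ otherwise. Let $c_p^*=\delta\sqrt M\,u$, and $c_g^*=2\sqrt M\,u$ for $g<k$.

Here the correlation with block 1 inflates the fitted noise energy of $q$ to $M/(1-\delta^2)$. This exceeds the fitted energy $(1+\delta^2)M$ of $p$.

Appendix A verifies both examples, which proves Theorems 1(ii) and 2(ii).

### 3.4 Outline of the proofs of recovery

As in [DM09, HLL24], we track the missing part of the signal, $\beta_T=\|b_{T^*\setminus T}\|$.

**Theorem 3.** There is an absolute constant $C_1$ such that, under the assumptions of Theorem 1(i) or 2(i), the following holds with probability at least $1-1/G$. Every $k$-set $T\ne T^*$ and its successor $T'$ satisfy
$$
|R(T)-R(T^*)-\beta_T^2|\le C_1\delta\beta_T^2,\tag{3.1}
$$
$$
\beta_{T'}\le(1-2C_1\delta)\beta_T.\tag{3.2}
$$

Theorem 3 is proved in Appendices B and D. For small $\delta$ we have $(1+C_1\delta)(1-2C_1\delta)^2<1-C_1\delta$. Hence $R(T')<R(T)$ whenever $T\ne T^*$, and GPSP cannot stop at a wrong set. This proves Theorems 1(i) and 2(i).

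The difficulty in (3.2) is that $\Delta$ depends on the noise. A union bound over $\Delta$ costs $k\log(G/k)$ in the exponent, and Example 1 shows that this cost is real for short blocks. The next result removes it for long blocks.

**Theorem 4.** Let $J$ be an index set with $2k\le|J|\le G$. Let $Q_j\in\mathbb R^{M\times N}$, $j\in J$, and write $Q_I$ for the vertical stack of $(Q_j)_{j\in I}$. Suppose that $Q_IQ_I^\top$ has spectrum in $[1/2,2]$ whenever $1\le|I|\le17k$. Fix $\mu\in\mathbb R^N$, and let $\Delta$ hold the $k$ indices with largest $\|Q_j(\mu+\mathbf e)\|$.

Let $0<\theta\le1$, let $n\ge1$ be an integer, and assume $M\ge C\theta^{-2}L^3$. On an enlarged probability space there is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-G^{-6n}$, and there are weights $\pi(\Gamma)\ge0$ indexed by the $k$-subsets of $J$, such that
$$
\sum_\Gamma\pi(\Gamma)\le\exp(CnL^3+\theta\|\mu\|^2)
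$$
and, for all $\Gamma$ and all $u\in\mathbb R^N$,
$$
\mathbb E\big[\exp\langle u,\mathbf e\rangle;\ \mathcal G,\ \Delta=\Gamma\big]\le\pi(\Gamma)\exp\big((1+\theta)\|u\|^2/2\big).\tag{3.3}
$$

Theorem 4 is proved in Appendix C. General bounds on selection bias [RZ20] use the entropy of $\Delta$, which can be of order $k\log(G/k)$ here. The bound above does not involve $k$. The proof uses a randomized screening step, an idea familiar from selective inference [TT18]. The randomization appears only in the analysis.

## 4 Relations to Other Greedy Algorithms

In the terminology of [HLL24], GPSP combines the subspace projection criterion (SPC) with the response magnitude criterion (RMC). BSP initializes and expands by the inner product criterion (IPC), which ranks $\|F_g^\top r\|$ for the current residual $r$. It shrinks by the regression coefficient criterion (RCC), which ranks $\|x_g\|$.

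All four combinations coincide on orthonormal blocks, so Examples 1 and 2 apply to each of them. The experiments in [HLL24] favor SPC–RMC. For unnormalized matrices we can prove a separation.

**Proposition 1.** Under the assumptions of Theorem 2, each of IPC–RCC, IPC–RMC and SPC–RCC fails with probability at least $0.9$ on some $(\delta,\sqrt{2\delta M})$-instance.

*Proof.* We use the notation of Section 3.3 and take $\|F_pc_p^*\|^2=2\delta M$. By (2.1), with probability at least $0.95$, the squared scores computed below are all within $C\sqrt{ML}$ of their means. This is smaller than the gaps between the means when $B_\delta$ is large.

For IPC, let $F_p=\sqrt{1-\delta}\,E_p$ and $F_g=\sqrt{1+\delta}\,E_g$ otherwise. Give all active blocks responses of equal norm. By orthogonality, a block outside the current support always has its initial score. The mean squared score is $(1+\delta-2\delta^2)M$ for $p$ and at least $(1+\delta)M$ for every other block. Since $G\ge3k$, block $p$ is never admitted.

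For SPC–RCC, put $\alpha=\delta-\delta^2/2$. Let $F_q=\sqrt{1-\alpha}\,E_q+\epsilon E_1$ and $F_g=\sqrt{1+\alpha}\,E_g$ otherwise, with $\epsilon>0$ so small that the BRIC is at most $\delta$. If blocks $1,\dots,k-1$ are strong enough, then with probability at least $0.95$ we have $T^0=\{1,\dots,k-1,q\}$ and these $k-1$ blocks survive shrinking.

The mean squared coefficient of $q$ is $M/(1-\alpha)$. For every other possible candidate it is at most $(1+2\delta)M/(1+\alpha)$, which is smaller because $\delta<\alpha(1+\delta)$. So the algorithm returns $T^0$. ∎

The failures in Examples 1 and 2 are algorithmic. The proof of (3.1) uses only (B.1) below, which holds in both examples. With probability at least $1-1/G$, exhaustive minimization of $R$ over $k$-sets therefore finds $T^*$ in each of them.

## 5 Conclusion

For a small BRIC, we have determined the Gaussian support recovery threshold of GPSP up to a factor $1+O(\delta)$ in two regimes. With short blocks and large $k$, it is set by the noise blocks admitted during expansion. With long blocks, that effect disappears, and the threshold is set by the unequal noise energies of the scores.

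We have not determined the threshold for $\log(G/k)/B_\delta<M<B_\delta\log^3G$, and we have not optimized $\delta_0$ or $B_\delta$. Our lower bounds are worst-case statements. They use square matrices and active blocks of unequal strength.

# Appendix

## A Proofs of Theorems 1(ii) and 2(ii)

Write $z_g=E_g^\top\mathbf e$ and $y_g=E_g^\top y$.

### A.1 Example 1

**The BRIC.** Let $A^0$ be the matrix without the normalizing denominators. For a unit vector $x$ with at most $2k$ non-zero blocks, put $w=\sum_{j>q}x_j$. Then
$$
\|A^0x\|^2-1=2\epsilon\langle x_1,x_q\rangle+2\epsilon\langle x_p+x_q,w\rangle+\epsilon^2\|x_q\|^2+2\epsilon^2\|w\|^2 .
$$
Since $\|w\|^2\le2k\sum_{j>q}\|x_j\|^2$, the absolute value is at most $\epsilon+2\epsilon\sqrt k+4k\epsilon^2$. Normalization adds at most $2\epsilon^2$. Hence $\delta_{M,2k}\le\delta-\delta^2+3\epsilon\le\delta$ for $k\ge B_\delta$.

**The first iteration.** By (2.1) and a union bound, with probability at least $0.99$,
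$$
\max_g\|z_g\|\le C\sqrt{M+L}\le\delta\lambda,\qquad
\max_{|I|=k-1}\Big\|\epsilon\sum_{j\in I}z_j\Big\|\le C\delta\sqrt{M+k\ell}\le C\lambda.\tag{A.1}
$$
Here we used $M\le\ell$, $L=\ell+\log k$ and $k\ge B_\delta$.

On this event, blocks $1,\dots,k-1,q$ have initial scores at least $3\lambda$, and the other scores are at most $2\lambda$. Thus $T^0=\{1,\dots,k-1,q\}$, whose span is that of the corresponding $E_g$.

In the expanding stage, $p$ has score $\|y_p\|$. A block $j>q$ has the smaller score $\|v_j\|/\sqrt{1+2\epsilon^2}$, where $v_j=z_j+\epsilon y_p$. So $\Delta=\{p\}\cup\Delta'$, where $\Delta'$ holds the $k-1$ indices $j>q$ with largest $\|v_j\|$.

Put $s=\epsilon\sum_{j\in\Delta'}z_j$. The least squares coefficients with respect to $A^0$ are
$$
x_j=z_j\ \ (j\in\Delta'),\qquad x_p=y_p-s,\qquad x_q=z_q-s,\qquad x_1=y_1-\epsilon x_q,\tag{A.2}
$$
and $x_g=y_g$ for $1<g<k$.

**The selected noise aligns with the signal.** Condition on a value of $y_p$ with $\|z_p\|\le\delta\lambda$, and let $\hat u=y_p/\|y_p\|$. The $v_j$ are then independent with law $\mathcal N(\epsilon y_p,I)$.

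Put $r_0=(1-\delta)\sqrt{2\ell}$. The component along $\hat u$ shows that $\mathbb P(\|v_j\|\ge r_0)\ge\exp(-(1-\delta)\ell)$ for $\ell\ge B_\delta$. The number of such $j$ is binomial with mean at least $2k$. With probability at least $0.99$, therefore, $\|v_j\|\ge r_0$ for all $j\in\Delta'$.

Now condition also on all the norms $\|v_j\|$, which determine $\Delta'$. The directions $\omega_j=v_j/\|v_j\|$ are independent. Their densities on the sphere are proportional to $\exp(\kappa_j\langle\omega,\hat u\rangle)$, where
$$\kappa_j=\epsilon\|y_p\|\|v_j\|\ge c\delta^2\ell\qquad(j\in\Delta').$$
By the usual covering bound, the cap $\{\langle\omega,\hat u\rangle\ge1-\delta/2\}$ has uniform measure at least $(\sqrt\delta/3)^M$. Since $\ell\ge B_\delta M$,
$$
\mathbb P(\langle\omega_j,\hat u\rangle<1-\delta)\le(3/\sqrt\delta)^M\exp(-\kappa_j\delta/2)\le\delta .
$$
Thus $\mathbb E(1-\langle\omega_j,\hat u\rangle)\le3\delta$. Apply Markov's inequality to $\sum_{\Delta'}\|v_j\|(1-\langle\omega_j,\hat u\rangle)$. With probability at least $0.99$,
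$$
\langle s,\hat u\rangle\ge(1-300\delta)\epsilon(k-1)r_0-k\epsilon^2\|y_p\|\ge(1-C\delta)\lambda_*/2 .\tag{A.3}
$$

**Shrinking.** By (A.1)–(A.3), for large $K$,
$$
\|x_q\|^2-\|x_p\|^2\ge\|y_p\|\big(2\langle s,\hat u\rangle-\|y_p\|\big)-2\|z_q\|\|s\|\ge(K/2-C)\delta\lambda^2>0 .
$$
The response of $q$ is at least $\|x_q\|\ge\lambda/4$, and that of $p$ is $\|x_p\|\le C\lambda$. The responses on $\Delta'$ are at most $2\delta\lambda$. Those of blocks $1,\dots,k-1$ are at least $2\lambda/\epsilon$. Hence $T'=T^0$, and GPSP returns this wrong set. ∎

### A.2 Example 2

The eigenvalues of $A^\top A$ are $1$ and $1\pm\delta$. The squared initial scores, divided by $M$, have means $5$ for $g<k$, $1+4\delta^2$ for $q$, $1+\delta^2$ for $p$, and $1$ otherwise.

For any $\widetilde T\supset\{1,\dots,k-1,q\}$, the least squares coefficients are
$$x_q=z_q/\sqrt{1-\delta^2},\qquad x_1=y_1-\delta x_q,\qquad x_g=y_g\ \text{ otherwise}.$$
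Their squared norms, divided by $M$, have means at least $5$ for $g<k$, at least $1+\delta^2+\delta^4$ for $q$, and at most $1+\delta^2$ otherwise.

By (2.1), with probability at least $0.9$, all these quantities are within $C\sqrt{L/M}<\delta^4/2$ of their means. Then $T'=T^0=\{1,\dots,k-1,q\}\ne T^*$. ∎

## B Proof of Theorem 3: Common Estimates and Short Blocks

### B.1 Common estimates

Let $\lambda=(1+K\delta)\lambda_*$. In both regimes, a large $B_\delta$ gives
$$
L+\sqrt{ML}\le\delta^2\lambda^2.\tag{B.1}
$$
Fix a $k$-set $T\ne T^*$, and put
$$
V=T^*\setminus T,\qquad\beta=\beta_T,\qquad n=\lceil\beta^2/\lambda^2\rceil,\qquad\mu=P_T^\perp U_Vb_V .
$$
Then $\lambda\le\beta$ and $|V|\le n\le2\beta^2/\lambda^2$. At most $G^{2s}$ sets $T$ have $|V|=s$. It therefore suffices to prove (3.1) and (3.2) for this $T$ outside an event of probability $G^{-4n}$.

There are at most $G^{Cn}$ index sets of size at most $2n$. Apply (2.1) with $t=CnL$ and use (B.1). With the required probability,
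$$
|\langle v,\mathbf e\rangle|\le C\delta\beta\|v\|,\qquad\big|\|W\mathbf e\|^2-\|W\|_F^2\big|\le C\delta^2\beta^2\tag{B.2}
$$
for all vectors $v$ and matrices $W$ below that are determined by $T$ and such index sets. These matrices have at most $2nM$ rows and norm at most $C$.

**The residual.** We have
$$R(T)-R(T^*)=\|\mu\|^2+2\langle\mu,\mathbf e\rangle+\mathbf e^\top(P_{T^*}-P_T)\mathbf e.$$
Lemma 1 gives $\|\mu\|^2=(1+O(\delta))\beta^2$. The matrix $P_{T^*}-P_T$ has trace zero, norm at most one, and rank at most $2nM$. So (3.1) follows from (2.1) and (B.1).

**Expanding.** For $j\notin T$, let $Q_j=U_j^\top P_T^\perp$. The score of $j$ is $\|Q_j(\mu+\mathbf e)\|$. It is almost surely positive, while the scores on $T$ vanish, so $\Delta\cap T=\varnothing$. For $I$ disjoint from $T$ with $|I|\le17k$, Lemma 1 shows that $Q_IQ_I^\top$ is within $C\delta$ of the identity, and that
$$
\|Q_I\mu-b_I\|\le C\delta\beta,\qquad(1-\delta^2)M\le\|Q_j\|_F^2\le M.\tag{B.3}
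$$
Let $V_1=V\setminus\Delta$ and $\beta_1=\|b_{V_1}\|$. Since $|\Delta|=k\ge|V|$, there is $J_1\subset\Delta\setminus T^*$ with $|J_1|=|V_1|$. The expanding rule gives
$$
\|Q_{V_1}(\mu+\mathbf e)\|\le\|Q_{J_1}(\mu+\mathbf e)\|.\tag{B.4}
$$

**Shrinking.** Let $D=U_{\widetilde T}^\dagger$, with block rows $D_g$. The shrinking scores are the block norms of
$$
x=Dy=b_{\widetilde T}+d+D\mathbf e,\qquad d=DU_{V_1}b_{V_1},\qquad\|d\|\le C\delta\beta .
$$
We have $D_gD_g^\top=(U_g^\top P_{\widetilde T\setminus\{g\}}^\perp U_g)^{-1}$. Lemma 1 therefore gives
$$
\|D_g\|_F^2\le M/(1-\delta^2).\tag{B.5}
$$

Let $V_2$ be the set of discarded true blocks, $(T^*\cap\widetilde T)\setminus T'$. If there are more than $n$ of them, let $V_2$ be any $n$ of them. Put $\beta_2=\|b_{V_2}\|$. There is $J_2\subset T'\setminus T^*$ with $|J_2|=|V_2|$, and the shrinking rule gives
$$
\|x_{V_2}\|\le\|x_{J_2}\|.\tag{B.6}
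$$
If $\beta_2<\beta$, then $|V_2|<n$, so $V_2$ contains every discarded true block. In that case $\beta_{T'}\le\beta_1+\beta_2$. It remains to prove
$$
\beta_1+\beta_2\le(1-2C_1\delta)\beta.\tag{B.7}
$$

### B.2 Short blocks

Here $M\le L$, so $nM\le2\delta^2\beta^2$. Equations (B.2)–(B.4) give $\beta_1\le C\delta\beta$. With $I=V_2\cup J_2$, inequality (B.6) gives
$$
\beta_2\le C\delta\beta+\sqrt2\,\|D_I\mathbf e\|.\tag{B.8}
$$

For each possible $I$, take a $\delta$-net of the unit sphere of $\mathbb R^{|I|M}$ with at most $(3/\delta)^{2nM}$ points. A union bound over $I$ and the net points costs $t=Cn(L+M\log(3/\delta))$ in the exponent. For large $B_\delta$ we have $t\le\delta^2\beta^2$ and $k\le\lambda^2$.

Fix $I$ and a net point $u$, and put $v=U_Iu$. Expanding $(U_{\widetilde T}^\top U_{\widetilde T})^{-1}$ to first order yields
$$
D_I^\top u=\Big(2v-\sum_{j\in T\cup I}P_jv\Big)-\sum_{j\in\Delta\setminus I}P_jv+r,\qquad\|r\|\le C\delta^2 .
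$$
The first term has norm at most $C$ and does not depend on $\Delta$. Its inner product with $\mathbf e$ is at most $C\sqrt t\le C\delta\beta$. A union bound over $\Delta$ gives $|\langle r,\mathbf e\rangle|\le C\delta^2\sqrt{k\ell+t}\le C\delta\beta$. We claim that
$$
\Big|\Big\langle\sum_{j\in\Delta\setminus I}P_jv,\mathbf e\Big\rangle\Big|\le\delta\sqrt{k\ell}+C\delta\beta.\tag{B.9}
$$

Suppose first that $n>\delta k$. The vector in (B.9) has norm at most $C\delta$, so a union bound gives $C\delta\sqrt{k\ell+t}\le C\lambda+C\delta\beta$. This suffices because $\lambda^2\le2\beta^2/n\le\delta^2\beta^2$.

Now suppose $n\le\delta k$. Let $\mathcal H$ hold the $2k-|I|$ indices outside $I$ with largest $\|P_jv\|$. Lemma 1 gives
$$
\sum_{j\in\mathcal H}\|P_jv\|^2\le(1+C\delta)\delta^2,\qquad\text{hence}\qquad\|P_jv\|^2\le(1+C\delta)\frac{\delta^2}{2k}\quad(j\notin\mathcal H\cup I).
$$
The part of the sum in (B.9) inside $\mathcal H$ has norm at most $C\delta$ and takes at most $4^k$ values. The rest has norm at most $(1+C\delta)\delta/\sqrt2$ and takes at most $\exp(k\ell+k)$ values. By (2.1), the left side of (B.9) is at most
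$$
C\delta\sqrt{k+t}+(1+C\delta)\,\delta\sqrt{k\ell+k+t}.
$$
This proves (B.9).

Passing from the net to the sphere costs a factor $(1-\delta)^{-1}$. By (B.8),
$$
\beta_1+\beta_2\le\delta\sqrt{2k\ell}+C\delta\beta\le\Big(\frac1{1+K\delta}+C\delta\Big)\beta .
$$
This implies (B.7) for large $K$. ∎

## C Proof of Theorem 4

We need two lemmas.

**Lemma 2.** Let $f(z)=\exp(z^\top Wz/2)\prod_if_i(\|S_iz\|)$. Suppose $0\preceq W\preceq\alpha I$ with $\alpha\le1/2$, the maps $S_i$ are linear, and the finitely many $f_i$ are bounded, non-negative and non-increasing. For a standard Gaussian vector $\zeta$ and any vector $m$,
$$\mathbb Ef(m+\zeta)\le\exp(\alpha\|m\|^2)\,\mathbb Ef(\zeta).$$

*Proof.* By the layer-cake formula, the product is a mixture of indicators of symmetric convex sets. Completing the square produces a Gaussian density with precision $I-W$ and mean $(I-W)^{-1}m$, together with the factor
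$$\exp\big(m^\top((I-W)^{-1}-I)m/2\big)\le\exp(\alpha\|m\|^2).$$
By Anderson's inequality, moving the mean to zero can only increase the integral. ∎

**Lemma 3.** Let $\xi\sim\mathcal N(0,\nu I_M)$, and put $H_\tau(a)=\mathbb P(\|w+\xi\|>\tau)$ for $\|w\|=a$. Then $H_\tau$ is non-decreasing and
$$\frac{d}{da}\log\big(H_\tau(a)+1/G\big)\le\sqrt{2L/\nu}.$$

*Proof.* Monotonicity follows from Anderson's inequality. Let $\gamma$ be the standardized component of $\xi$ along $w$. Differentiating the density gives
$$\sqrt\nu\,H_\tau'=\mathbb E[\gamma;\|w+\xi\|>\tau]\le\sqrt{2L}\,H_\tau+\mathbb E[\gamma;\gamma>\sqrt{2L}].$$
The last term is at most $1/G$. ∎

*Proof of Theorem 4.* Let $C_0$ be a large absolute constant. If $k\le C_0nL^2$, take $\mathcal G$ to be the whole space and $\pi\equiv1$. The sum of the weights is at most $\exp(kL)\le\exp(C_0nL^3)$.

Assume from now on that $k>C_0nL^2$. Call an event *rare* if its probability is at most $G^{-8n}$.

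**Step 1: only $O(k)$ scores lie near or above the selection level.** Put $\rho_j=\|Q_j(\mu+\mathbf e)\|$ and $h=1/(13\sqrt L)$. We first show that, for every $\tau\ge0$,
$$
\mathbb P(\rho_j>\tau-h)\le2\,\mathbb P(\rho_j>\tau)+3/G.\tag{C.1}
$$
In distribution, $Q_j(\mu+\mathbf e)=w+\xi$, where $\xi\sim\mathcal N(0,I/4)$ and $w$ is an independent Gaussian vector with covariance between $I/4$ and $2I$. Thus $\rho_j^2=\omega^2+\chi/4$ with $\omega=\|w\|+\gamma/2$. Here $w$, $\gamma\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_{M-1}$ are independent.

Outside probability $\exp(-cM)\le1/G$, we have $\omega\ge\sqrt M/4$ and $\chi\le2M$. In that range, increasing $\omega$ by $3h$ increases $\rho_j$ by at least $h$. So the left side of (C.1) is at most $\mathbb EH_\tau(\|w\|+3h)+1/G$. Lemma 3 with $\nu=1/4$ gives (C.1), because $3h\sqrt{8L}<\log2$.

Let $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$ be the ordered scores, padded with zeros. For $i\le15$, let $a_i$ be the average of $\rho_{((i-1)k+1)},\dots,\rho_{(ik)}$, and let $m_i$ be its median. For $r\le15k$, the sum of the $r$ largest scores is $\sqrt{2r}$-Lipschitz in $\mathbf e$. Hence $a_i$ is $C/\sqrt k$-Lipschitz, and $|a_i-m_i|>h/10$ is rare. With probability above $1/2$ all scores exceed $\sqrt M/2$. Since $|J|\ge2k$, we get $m_2\ge\sqrt M/2$.

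The expected number of scores above $m_2+h/10$ is at most $2k+1$. By (C.1), the expected number above $m_2-9h/10$ is at most $4k+5\le5k$. Markov's inequality shows that $\rho_{(14k)}\le m_2-9h/10$ with probability above $1/2$. Thus $m_{15}\le m_2-9h/10$. Outside rare events,
$$
\rho_{(k+1)}\ge m_2-h/10,\qquad\rho_{(15k)}\le m_2-4h/5.\tag{C.2}
$$

We also need a small gap between scores. A noncentral chi law is a Poisson mixture of central chi laws, so its density is bounded by an absolute constant. For $i\ne j$, the conditional covariance of $Q_i\mathbf e$ given $Q_j\mathbf e$ is at least $I/2$. Splitting off an isotropic part gives $\mathbb P(|\rho_i-\rho_j|\le\varepsilon)\le C\varepsilon$. With $\varepsilon=cG^{-10n}$, the event $\rho_{(k)}-\rho_{(k+1)}\le\varepsilon$ is rare.

Finally, $\rho_{(k+1)}$ is $\sqrt2$-Lipschitz. So there is a deterministic interval $\mathcal I\subset[\sqrt M/4,\infty)$, of length at most $C\sqrt{nL}$, such that outside rare events
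$$
\int_{\mathcal I}\mathbf 1\{\rho_{(k+1)}\le\tau<\rho_{(k)}\}\,d\tau\ge\varepsilon.\tag{C.3}
$$

**Step 2: a randomized screening set.** Put $\eta=c_0/L^2$, where $c_0$ is a small absolute constant. Write $\mathbf e=\sqrt{1-\eta}\,\mathbf e_1+\sqrt\eta\,\mathbf e_2$ with independent standard Gaussian vectors, and let $\rho_j'=\|Q_j(\mu+\mathbf e_1)\|$.

Let $\omega_j$ be the unit vector along $Q_j(2\mu+\mathbf e+\mathbf e_1)$. Factoring $\rho_j^2-\rho_j'^2$ gives
$$|\rho_j-\rho_j'|\le|\langle Q_j(\mathbf e-\mathbf e_1),\omega_j\rangle|.$$
The vector $\mathbf e-\mathbf e_1$ is independent of $\mathbf e+\mathbf e_1$ and has covariance at most $2\eta I$. Given $\mathbf e+\mathbf e_1$, a signed sum of $n$ of these inner products is centered Gaussian with variance at most $4\eta n$. The probability that $n$ indices satisfy $|\rho_j-\rho_j'|>h/10$ is therefore at most
$$(2G)^n\exp\big(-nh^2/(800\eta)\big).$$
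This event is rare for small $c_0$.

Set
$$\vartheta=\theta/64,\qquad\tau_0=m_2-h/5,\qquad\varphi(r)=\min\{1,\exp(\vartheta(r^2-\tau_0^2))\}.$$
Given $\mathbf e_1,\mathbf e_2$, include each $j\in J$ in a set $\mathcal C$ independently with probability $\varphi(\rho_j')$.

By (C.2), every $j\in\Delta$ with $|\rho_j-\rho_j'|\le h/10$ belongs to $\mathcal C$. By (C.2) applied to $\mathbf e_1$, all but $15k$ indices have $\rho_j'\le\tau_0-h/2$. For those indices,
$$\varphi(\rho_j')\le\exp(-\vartheta h\sqrt M/8)\le G^{-9},$$
since $M\ge C\theta^{-2}L^3$. It is rare that $n$ of them enter $\mathcal C$.

Let $\mathcal G$ be the event that (C.3) holds, $|\mathcal C|\le16k$, and $|\Delta\setminus\mathcal C|\le n$. We have excluded fewer than $36\le G^2$ rare events, so $\mathbb P(\mathcal G)\ge1-G^{-6n}$.

For $\tau\in\mathcal I$ and sets with $|X|\le n$, $|Y|\le16k$ and $\Gamma\subset X\cup Y$, define
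$$
\mathcal E(\tau,X,Y,\Gamma)=\{\mathcal C=Y\}\cap\big\{\{j\in X\cup Y:\rho_j>\tau\}=\Gamma\big\}.
$$
Then
$$
\mathbf 1\{\mathcal G,\Delta=\Gamma\}\le\frac1\varepsilon\int_{\mathcal I}\sum_{X,Y}\mathbf 1_{\mathcal E(\tau,X,Y,\Gamma)}\,d\tau.\tag{C.4}
$$

**Step 3: smoothing the selection rule.** Fix such an event $\mathcal E$. Put $S=X\cup Y$, so that $|S|\le17k$. We have
$$\mathbb E[\exp\langle u,\mathbf e\rangle;\mathcal E]=\exp(\|u\|^2/2)\,\mathbb P_u(\mathcal E),$$
where under $\mathbb P_u$ the vectors $\mathbf e_1,\mathbf e_2$ have means $\sqrt{1-\eta}\,u$ and $\sqrt\eta\,u$.

Put $\nu=\eta/4$ and $\Sigma=\eta Q_SQ_S^\top-\nu I\succeq\nu I$. Under $\mathbb P_u$, and jointly with $\zeta_1=\mu+\mathbf e_1$, we can write
$$
Q_S(\mu+\mathbf e)=w+\xi,\qquad w=\sqrt{1-\eta}\,Q_S\zeta_1+\Sigma^{1/2}\zeta_2 .
$$
Here $\zeta_1,\zeta_2,\xi$ are independent and $\xi\sim\mathcal N(0,\nu I)$. The Gaussian vector $\zeta_2$ has identity covariance and mean
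$$\Sigma^{-1/2}Q_S\big(\eta u+(1-\sqrt{1-\eta})\mu\big).$$
Thus $\zeta=(\zeta_1,\zeta_2)$ has law $\mathcal N(m,I)$, with
$$
\|m\|^2\le(1+8\eta)(\|u\|+\|\mu\|)^2\le4(\|u\|^2+\|\mu\|^2),\qquad\|w\|^2\le2\|\zeta\|^2 .
$$

The blocks of $\xi$ are independent. With $H_\tau$ now defined by this $\nu$, the probability $\mathbb P_u(\mathcal E)$ is the expectation of
$$
\prod_{j\in Y}\varphi(\|Q_j\zeta_1\|)\prod_{j\in J\setminus Y}\big(1-\varphi(\|Q_j\zeta_1\|)\big)\prod_{j\in\Gamma}H_\tau(\|w_j\|)\prod_{j\in S\setminus\Gamma}\big(1-H_\tau(\|w_j\|)\big).\tag{C.5}
$$

Let $a_0=\sqrt M/8$ and $\widetilde H(a)=H_\tau(\max\{a,a_0\})+1/G$. Since $\tau\ge2a_0$, we have $H_\tau(a_0)\le\mathbb P(\|\xi\|>a_0)\le1/G$. Hence
$$
H_\tau\le\widetilde H\le H_\tau+2/G.\tag{C.6}
$$
The assumption on $M$ gives $\sqrt{2L/\nu}\le2\vartheta a_0$. By Lemma 3, $\exp(-\vartheta a^2)\widetilde H(a)$ is non-increasing. So are $\exp(-\vartheta a^2)\varphi(a)$, $1-\varphi(a)$ and $1-H_\tau(a)$.

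Replace $H_\tau$ by $\widetilde H$ in the third product of (C.5). The resulting function of $\zeta$ has the form in Lemma 2, with exponent
$$\vartheta\big(\|Q_Y\zeta_1\|^2+\|w_\Gamma\|^2\big)\le4\vartheta\|\zeta\|^2.$$
Let $\psi(\tau,X,Y,\Gamma)$ be its expectation for a centered standard $\zeta$. This number does not depend on $u$. Lemma 2 with $\alpha=8\vartheta$ gives
$$
\mathbb P_u(\mathcal E)\le\exp\big(\theta(\|u\|^2+\|\mu\|^2)/2\big)\,\psi(\tau,X,Y,\Gamma).
$$

**Step 4: the total weight.** By (C.4), inequality (3.3) holds with
$$
\pi(\Gamma)=\frac{\exp(\theta\|\mu\|^2/2)}{\varepsilon}\int_{\mathcal I}\sum_{X,Y}\psi(\tau,X,Y,\Gamma)\,d\tau .
$$
Sum first over $\Gamma\subset X\cup Y$. By (C.6), the last two products contribute at most $(1+2/G)^G<8$. The first two products sum over $Y$ to at most one, and the law of $\zeta_1$ does not depend on $Y$. The choices of $X$, the length of $\mathcal I$ and the factor $1/\varepsilon$ together contribute at most $G^{Cn}$. Therefore $\sum_\Gamma\pi(\Gamma)\le\exp(CnL+\theta\|\mu\|^2)$. ∎

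## D Proof of Theorem 3: Long Blocks

We keep the notation of Appendix B.1 and prove (B.7). Here $\delta^2nM\le2\beta^2$, and
$$
\delta^2M|I|\le\frac{\|b_I\|^2}{1+K\delta}\qquad(I\subset T^*).\tag{D.1}
$$

**Estimates that allow dependence on $\Delta$.** Apply Theorem 4 with $J=\{1,\dots,G\}\setminus T$ and $\theta=\delta^6$. Let $W_\Gamma$ be matrices with at most $nM$ rows and norm at most $C$. Following [HKZ12], substitute $u=\sqrt{2s}\,W_\Gamma^\top\gamma$ in (3.3) and average over a standard Gaussian vector $\gamma$. For $s\ge0$,
$$
\mathbb E[\exp(s\|W_\Gamma\mathbf e\|^2);\mathcal G,\Delta=\Gamma]\le\pi(\Gamma)\,\mathbb E\exp\big(s(1+\theta)\|W_\Gamma^\top\gamma\|^2\big).
$$

Apply the Chernoff bound at level $t_*=CnL^3+\theta\|\mu\|^2$ and sum over $\Gamma$. On $\mathcal G$, outside probability $G^{-C'n}$,
$$
\|W_\Delta\mathbf e\|^2\le(1+\theta)\big(\|W_\Delta\|_F^2+C\sqrt{nMt_*}+Ct_*\big).
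$$
The absolute constant $C'$ can be made as large as needed by enlarging the constant in $t_*$. In the same way, (3.3) gives $|\langle v_\Delta,\mathbf e\rangle|\le2\|v_\Delta\|\sqrt{t_*}$ for any family of vectors $v_\Gamma$.

For large $B_\delta$ we have $t_*\le C\delta^6\beta^2$. Hence
$$
\|W_\Delta\mathbf e\|^2\le\|W_\Delta\|_F^2+C\delta^2\beta^2,\qquad|\langle v_\Delta,\mathbf e\rangle|\le C\delta\beta\|v_\Delta\|.\tag{D.2}
$$
By a union bound, the families may also depend on index sets of size at most $n$. We set them to zero when those sets are not contained in $T\cup\Gamma$.

**Expanding.** Square (B.4) and use (B.2) and (B.3). This gives
$$
\beta_1^2+(1-\delta^2)M|V_1|\le M|V_1|+C\delta\beta^2 .
$$
By (D.1), $K\beta_1^2\le C\beta^2$.

**Shrinking.** Put $r=|V_2|$. For our fixed $T$, both $D$ and $d$ are functions of $\Delta$. From (B.5) and (D.2),
$$
\|x_{J_2}\|^2\le\frac{rM}{1-\delta^2}+C\delta\beta^2,\qquad
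\|x_{V_2}\|^2\ge\beta_2^2+\|D_{V_2}\mathbf e\|^2-C\delta\beta(\beta+\beta_2).\tag{D.3}
$$

We need a lower bound on $\|D_{V_2}\mathbf e\|^2$, although (D.2) is one-sided. Put $Z=D_{V_2}-U_{V_2}^\top$. Since $D_gU_g=U_g^\top U_g=I$, we have $\operatorname{tr}(ZU_{V_2})=0$. Consequently
$$\|Z\|_F^2=\|D_{V_2}\|_F^2-rM\le4\beta^2.$$
Apply (D.2) to $U_{V_2}^\top-\delta Z$ and (B.2) to $U_{V_2}^\top$:
$$
\|(U_{V_2}^\top-\delta Z)\mathbf e\|^2\le rM+C\delta^2\beta^2,\qquad\|U_{V_2}^\top\mathbf e\|^2\ge rM-C\delta^2\beta^2 .
$$
Subtracting gives $\langle U_{V_2}^\top\mathbf e,Z\mathbf e\rangle\ge-C\delta\beta^2$. Therefore
$$
\|D_{V_2}\mathbf e\|^2\ge\|U_{V_2}^\top\mathbf e\|^2+2\langle U_{V_2}^\top\mathbf e,Z\mathbf e\rangle\ge rM-C\delta\beta^2 .
$$

Combining this with (B.6), (D.3) and (D.1), we obtain
$$
\beta_2^2\le\frac{\delta^2rM}{1-\delta^2}+C\delta\beta(\beta+\beta_2)\le\Big(1-\frac{K\delta}3\Big)\beta_2^2+C\delta\beta(\beta+\beta_2).
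$$
Thus $K\beta_2^2\le C\beta(\beta+\beta_2)$. For large $K$, both $\beta_1$ and $\beta_2$ are at most $\beta/4$. This proves (B.7) and completes the proof of Theorem 3. ∎
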